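# A SHORT CONVERGENCE PROOF FOR A CORRECTED SELF-ADAPTIVE INERTIAL METHOD FOR GENERALIZED SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izuchukwu, Aphane and Aremu stated a strong convergence theorem for a self-adaptive inertial viscosity method for generalized split feasibility problems in real Hilbert spaces. We show that the theorem is false as stated: for a rotation of the plane, the iterates can be unbounded. We then prove its conclusion, under the original assumptions, after either of two corrections. The first keeps the algorithm and requires $\tau_N\|T\|^2<1$ for some $N$, where $T$ is the linear operator of the problem and $\tau_n$ is the associated stepsize. This bound is sharp. The second changes the update of $\tau_n$, adds no hypothesis, and uses no operator norm. One short argument covers both versions. It needs neither a preliminary proof of boundedness nor an auxiliary lemma on real sequences.

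**Keywords.** Counterexample; Generalized split feasibility problem; Self-adaptive stepsize; Viscosity method.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 65K15.

## 1. INTRODUCTION

Throughout, $T:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces. For closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [1] reads:

$$\text{Find } x\in C \text{ with } Tx\in Q. \tag{1.1}$$

Takahashi, Xu and Yao [2] replaced $C$ by the zero set of a maximal monotone operator $B$, and $Q$ by the fixed point set of a nonexpansive mapping $S$. They obtained weak convergence of

$$x_{n+1}=(I+\lambda_nB)^{-1}\big(x_n-\tau_nT^*(I-S)Tx_n\big)$$

under conditions that include $\limsup_n\tau_n\|T\|^2<1$. Since $\|T\|$ is often unknown, López *et al.* [3] (for $S=P_Q$) and Cui and Wang [4] (for fixed point constraints) took stepsizes proportional to

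$$\frac{\|(I-S)Tx_n\|^2}{\|T^*(I-S)Tx_n\|^2}. \tag{1.2}$$

Izuchukwu, Aphane and Aremu [5] added a monotone Lipschitz operator $A$ and studied the following problem:

$$\text{Find } x\in H_1 \text{ with } 0\in Ax+Bx \text{ and } Tx\in Fix(S). \tag{1.3}$$

Their method consists of an inertial step, a forward step for $F=T^*(I-S)T$, a step of Tseng's method [6] for $A+B$, and a viscosity step in the sense of Moudafi [7]. In place of (1.2), they compute $\tau_n$ from a local Lipschitz estimate for $F$. Their main result [5, Theorem 4.1] asserts strong convergence for every initial stepsize.

That assertion is false, so it cannot be proved as printed. The argument in [5, (4.6)–(4.7)] treats $\beta_n=\tau_n\|T\|^2$ as a number in $(0,1)$, but the stepsize rule does not force $\beta_n<1$, even for large $n$. In this paper we:

- prove the conclusion of [5, Theorem 4.1] for the published algorithm, under the original assumptions and the missing hypothesis that $\tau_N\|T\|^2<1$ for some $N$;
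- prove the same conclusion under the original assumptions alone, when $\tau_n$ is updated by a quotient of the form (1.2);
- show that, for every $t\ge1$, the published algorithm can fail with $\tau_n\|T\|^2\equiv t$.

Strong convergence of such methods is usually proved in three stages. One shows that the iterates are bounded, derives a recursion for the squared distance to the solution, and applies a lemma on real sequences, such as that of Xu [8], Maingé [9], or Saejung and Yotkaew [10]. This is the route of [5]. Aoyama and Kohsaka [11] give a general convergence theorem for viscosity methods with quasinonexpansive mappings. For a compact treatment of Halpern's method in finite dimensions, see Barros *et al.* [12].

The closest argument that we know is that of Sulaver [13, Lemmas 2.1–2.2 and Theorem 3.1], which also has these three stages. We share with it the device of dividing the descent term by the viscosity weight and excluding a subsequence by weak compactness. From Maingé [9] we take the idea of examining the indices at which the distance fails to decrease.

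Our simplification is to replace the three stages by one inequality, (4.5), for the unsquared distance. It is used only at indices where the distance fails to drop by a prescribed amount. There it bounds the iterates, makes the residuals vanish, and gives a contradiction. We also encode both constraints of (1.3) in the single operator $A+F+B$. As a result, we do not invoke the theory of averaged mappings, the demiclosedness principle, or a maximality theorem for sums. No result of [5] is used.

Section 2 lists the tools, and Section 3 describes the method. The convergence proof is in Section 4. Section 5 contains the counterexamples and an application, and Section 6 concludes.

## 2. PRELIMINARIES

An operator $B:H\to2^H$ on a real Hilbert space is *monotone* if $\langle g-g',v-v'\rangle\ge0$ whenever $g\in Bv$ and $g'\in Bv'$. It is *maximal monotone* if it has no proper monotone extension. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $\rho$-Lipschitz for some $\rho<1$. Weak convergence is denoted by $\rightharpoonup$.

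We use Banach's contraction principle, the existence of weakly convergent subsequences of bounded sequences, and the two textbook facts below (see [14]). These two are needed even to state the algorithm and the theorem.

(i) (Minty [15]) If $B$ is maximal monotone and $s>0$, then $(I+sB)^{-1}$ is single-valued, defined on all of $H$, and nonexpansive.

(ii) The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and

$$\langle x-P_Cx,\;q-P_Cx\rangle\le0\qquad(x\in H,\ q\in C). \tag{2.1}$$

**Lemma 2.1.** *Let $S:H_2\to H_2$ be nonexpansive, and put $R:=(I-S)T$ and $F:=T^*R$. Then $F$ is $2\|T\|^2$-Lipschitz and*

$$\|Rx-Ry\|^2\le2\langle Fx-Fy,\,x-y\rangle\qquad(x,y\in H_1). \tag{2.2}$$

*In particular, $F$ is monotone.*

*Proof.* The first claim holds because $I-S$ is $2$-Lipschitz. Since $ST=T-R$, we have $\|T(x-y)-(Rx-Ry)\|^2\le\|T(x-y)\|^2$. Expanding the left side gives (2.2). □

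## 3. THE METHOD

The standing assumptions are those of [5].

**Assumption 3.1.**

(a) $B:H_1\to2^{H_1}$ is maximal monotone, and $A:H_1\to H_1$ is monotone and $L$-Lipschitz for some $L>0$, possibly unknown.

(b) $T\ne0$, $S:H_2\to H_2$ is nonexpansive, and $f:H_1\to H_1$ is $\rho$-Lipschitz with $\rho\in(0,1)$.

(c) The solution set $\Gamma$ of (1.3) is nonempty.

**Assumption 3.2.** The numbers $\alpha_n\in(0,1)$ and $\varepsilon_n>0$ satisfy $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\varepsilon_n/\alpha_n\to0$.

Let $R$ and $F$ be as in Lemma 2.1. Both vanish on $\Gamma$. In the updates below, a quotient with zero denominator is read as $+\infty$.

**Algorithm 3.3.**

**Step 0.** Take $x_0,x_1\in H_1$, $\tau_1,\lambda_1>0$ and $\delta,\mu\in(0,1)$. Perform Steps 1–3 for $n=1,2,\dots$.

**Step 1.** Pick $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and put $u_n=x_n+\theta_n(x_n-x_{n-1})$.

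**Step 2.** Compute

$$w_n=u_n-\tau_nFu_n,\qquad y_n=(I+\lambda_nB)^{-1}(w_n-\lambda_nAw_n),\qquad z_n=y_n-\lambda_n(Ay_n-Aw_n).$$

**Step 3.** Put $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)z_n$ and

$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\}. \tag{3.1}$$

Throughout the run, use either the *published rule*

$$\tau_{n+1}=\min\Big\{\tau_n,\ \frac{\delta\|w_n-u_n\|}{\|Fw_n-Fu_n\|}\Big\} \tag{3.2}$$

or the *corrected rule*

$$\tau_{n+1}=\min\Big\{\tau_n,\ \frac{\delta\|Ru_n\|^2}{\|Fu_n\|^2}\Big\}. \tag{3.3}$$

**Remark 3.1.** With (3.2), this is [5, Algorithm 3.3], apart from two omissions. We drop the restriction $\theta_n\le(n-1)/(n+\theta-1)$, where $\theta\ge3$, because the proof does not need it. We also drop the stopping test $y_n=w_n=u_n=x_n$, because the theorem concerns infinite sequences. The counterexamples in Section 5 remain valid with both in force. Rule (3.3) adapts the stepsizes of [3, 4]. It does not involve $\|T\|$, and it saves the evaluation of $Fw_n$.

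**Lemma 3.1.** *Under Assumption 3.1 and either rule, $\{\lambda_n\}$ and $\{\tau_n\}$ have positive limits. In particular, $\lambda_n/\lambda_{n+1}\to1$ and $\tau_n/\tau_{n+1}\to1$.*

*Proof.* Both sequences are nonincreasing. The quotients in (3.1), (3.2) and (3.3) are at least $\mu/L$, $\delta/(2\|T\|^2)$ and $\delta/\|T\|^2$, respectively. □

The only further property of $\tau_n$ that we need is the following: there is $\kappa>0$ such that, for all large $n$,

$$(1+\kappa)\,\tau_n\|Fu_n\|^2\le2\langle Fu_n,\,u_n-p\rangle\qquad\text{for all }p\in\Gamma. \tag{3.4}$$

**Lemma 3.2.** *Under Assumption 3.1, property (3.4) holds for rule (3.2) if $\tau_N\|T\|^2<1$ for some $N$. It always holds for rule (3.3).*

*Proof.* In the first case, $\tau_n\|Fu_n\|^2\le\tau_N\|T\|^2\|Ru_n\|^2$ for $n\ge N$. In the second, $\tau_n\|Fu_n\|^2\le\delta(\tau_n/\tau_{n+1})\|Ru_n\|^2$, and $\delta\tau_n/\tau_{n+1}\to\delta<1$. So in both cases $(1+\kappa)\tau_n\|Fu_n\|^2\le\|Ru_n\|^2$ for some $\kappa>0$ and all large $n$. Now apply (2.2) to $u_n$ and $p$. □

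## 4. CONVERGENCE ANALYSIS

Put $M:=A+F+B$, which is a monotone operator. The first lemma describes $\Gamma$ by Minty's classical device of testing against the graph of an operator.

**Lemma 4.1.** *Under Assumption 3.1,*

$$\Gamma=\{q\in H_1:\ \langle g,\,v-q\rangle\ge0\ \text{ whenever } g\in Mv\}. \tag{4.1}$$

*Consequently, $\Gamma$ is closed and convex. Moreover, if $g_k\in Mv_k$, $g_k\to0$ and $v_k\rightharpoonup q$, then $q\in\Gamma$.*

*Proof.* If $q\in\Gamma$, then $0\in Mq$, and the inequalities in (4.1) follow from monotonicity.

Conversely, let $q$ satisfy these inequalities. Choose $s>0$ such that $s(A+F)$ is a contraction. Banach's principle gives a point $v$ with $v=(I+sB)^{-1}(q-s(A+F)v)$, that is, $(q-v)/s\in Mv$. Testing with this pair gives $-\|q-v\|^2\ge0$. Hence $v=q$ and $-Fq\in(A+B)q$. For any $p\in\Gamma$, (2.2) and the monotonicity of $A+B$ now yield

$$\|Rq\|^2\le2\langle Fq,\,q-p\rangle\le0.$$

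Thus $Rq=0$ and $Fq=0$, so $q\in\Gamma$.

By (4.1), $\Gamma$ is an intersection of closed convex sets. For the last claim, let $k\to\infty$ in $\langle g-g_k,\,v-v_k\rangle\ge0$, where $g\in Mv$. □

It follows that $P_\Gamma f$ is a well-defined contraction, so it has exactly one fixed point. The second lemma is Tseng's estimate [6] combined with (3.4).

**Lemma 4.2.** *Let Assumption 3.1 and (3.4) hold, and let $p\in\Gamma$. There is $c>0$ such that, for all large $n$,*

$$\frac{w_n-z_n}{\lambda_n}\in(A+B)y_n,\qquad\|z_n-y_n\|\le\|w_n-y_n\|, \tag{4.2}$$

$$c\big(\|u_n-w_n\|^2+\|w_n-y_n\|^2\big)\le\|u_n-p\|^2-\|z_n-p\|^2. \tag{4.3}$$

*Proof.* The definition of $y_n$ says that $w_n-\lambda_nAw_n-y_n\in\lambda_nBy_n$. Adding $\lambda_nAy_n$ gives the inclusion in (4.2). Fix $\nu\in(\mu,1)$. By (3.1) and Lemma 3.1, for large $n$,

$$\|z_n-y_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}\|w_n-y_n\|\le\nu\|w_n-y_n\|.$$

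Since $0\in(A+B)p$, the inclusion implies $\langle w_n-z_n,\,y_n-p\rangle\ge0$. Therefore

$$\|w_n-p\|^2-\|z_n-p\|^2=\|w_n-y_n\|^2-\|z_n-y_n\|^2+2\langle w_n-z_n,\,y_n-p\rangle\ge(1-\nu^2)\|w_n-y_n\|^2.$$

By (3.4),

$$\|u_n-p\|^2-\|w_n-p\|^2=2\tau_n\langle Fu_n,\,u_n-p\rangle-\tau_n^2\|Fu_n\|^2\ge\kappa\|u_n-w_n\|^2.$$

Add the last two displays and take $c=\min\{\kappa,1-\nu^2\}$. □

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\{x_n\}$ be generated by Algorithm 3.3 with either*

(a) *the published rule (3.2), where $\tau_N\|T\|^2<1$ for some $N$; or*

(b) *the corrected rule (3.3).*

*Then $\{x_n\}$ converges strongly to the unique point $p$ with $p=P_\Gamma f(p)$. More generally, this holds for every run that satisfies (3.4).*

*Proof.* By Lemma 3.2, it suffices to assume (3.4). Put

$$a_n:=\|x_n-p\|,\qquad d_n:=\|u_n-p\|-\|z_n-p\|.$$

We consider only indices large enough for Lemma 4.2, so $d_n\ge0$. Fix $\eta>0$. We claim that

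$$a_{n+1}\le\max\{2\eta,\ a_n-(1-\rho)\eta\alpha_n\}\qquad\text{for all large }n. \tag{4.4}$$

The claim implies the theorem. Indeed, since $\sum_n\alpha_n=\infty$, (4.4) forces $a_n$ to enter $[0,2\eta]$ and then keeps it there, and $\eta$ is arbitrary.

Suppose that the inequality in (4.4) fails for all $n$ in an infinite set $J$. From now on, $n\in J$ and all limits are taken along $J$. Since $a_{n+1}>2\eta$, the unit vector $e_n:=(x_{n+1}-p)/a_{n+1}$ is defined. Take its inner product with

$$x_{n+1}-p=(1-\alpha_n)(z_n-p)+\alpha_n\big(f(x_n)-f(p)\big)+\alpha_n\big(f(p)-p\big).$$

Using $\|z_n-p\|\le a_n+\varepsilon_n-d_n$ and the failure of (4.4), we get

$$a_n-(1-\rho)\eta\alpha_n<a_{n+1}\le(1-\alpha_n)(a_n-d_n)+\varepsilon_n+\alpha_n\rho a_n+\alpha_n\langle f(p)-p,\,e_n\rangle.$$

After division by $\alpha_n$, this becomes

$$(1-\rho)(a_n-\eta)+\frac{1-\alpha_n}{\alpha_n}\,d_n<\frac{\varepsilon_n}{\alpha_n}+\langle f(p)-p,\,e_n\rangle. \tag{4.5}$$

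The right side of (4.5) is bounded, and $a_n,d_n\ge0$. Hence $\{x_n\}_{n\in J}$ is bounded and $d_n\to0$. The right side of (4.3) is at most $2(a_n+\varepsilon_n)d_n$, so it tends to $0$. By (4.3) and (4.2), the differences $u_n-w_n$, $w_n-y_n$ and $y_n-z_n$ tend to $0$. So do $x_n-u_n$, whose norm is at most $\varepsilon_n$, and $x_{n+1}-z_n=\alpha_n(f(x_n)-z_n)$.

Passing to an infinite subset of $J$, we may therefore assume that $y_n$ and $x_{n+1}$ converge weakly to the same point $q$. By (4.2), Lemma 3.1 and the Lipschitz continuity of $F$,

$$My_n\ni\frac{w_n-z_n}{\lambda_n}+Fy_n=\frac{w_n-z_n}{\lambda_n}+(Fy_n-Fu_n)+\frac{u_n-w_n}{\tau_n}\to0.$$

Thus $q\in\Gamma$ by Lemma 4.1, and (2.1) gives

$$\langle f(p)-p,\,x_{n+1}-p\rangle\to\langle f(p)-p,\,q-p\rangle\le0.$$

Since $a_{n+1}>2\eta$, the right side of (4.5) has upper limit at most $0$. Since also $x_{n+1}-x_n\to0$, we have $\liminf a_n\ge2\eta$, so the left side has lower limit at least $(1-\rho)\eta>0$. This contradiction proves (4.4). □

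**Remark 4.1.** As $\{\tau_n\}$ is nonincreasing, the hypothesis in (a) says exactly that the numbers $\beta_n=\tau_n\|T\|^2$ of [5, (4.6)] eventually lie in $(0,1)$. So (a) adds only what the proof in [5] uses without stating. Part (b) retains all the generality claimed there, including arbitrary $\tau_1,\lambda_1>0$ and $\delta,\mu\in(0,1)$.

## 5. COUNTEREXAMPLES AND AN APPLICATION

### 5.1. Failure of the published theorem

Rotations are the standard test case for forward steps, and they suffice here. Fix any $\delta\in(0,1)$ and $t\ge1$. Choose an integer $k\ge2$ so large that $\omega:=e^{2\pi i/k}$ satisfies $t|1-\omega|\le\delta$. Regard $H_1=H_2=\mathbb C$ as the Euclidean plane, and take

$$T=I,\qquad A=B=0,\qquad Sx=\omega x,\qquad\tau_1=t.$$

Assumption 3.1 holds for every constant mapping $f$, and $\Gamma=\{0\}$. Thus [5, Theorem 4.1] asserts that $x_n\to0$.

Here $Fx=(1-\omega)x$. The quotient in (3.2), when finite, equals $\delta/|1-\omega|\ge t$. Hence $\tau_n\|T\|^2=t$ for all $n$. With $\gamma:=1-t+t\omega$, we have $z_n=y_n=w_n=\gamma u_n$, and

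$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\gamma u_n,\qquad|\gamma|^2=1+t(t-1)|1-\omega|^2. \tag{5.1}$$

The stopping test of [5] can be met only if $x_n=0$, which does not happen in either example below.

**Example 5.1** ($t>1$). Let $f=0$, and let $\alpha_n,\varepsilon_n,\theta_n$ be any admissible parameters. By (5.1), $|\gamma|>1$ and

$$|x_{n+1}|\ge(1-\alpha_n)|\gamma|\,(|x_n|-\varepsilon_n). \tag{5.2}$$

Fix $r\in(1,|\gamma|)$, and choose $N$ such that $(1-\alpha_n)(1-\varepsilon_n)|\gamma|\ge r$ for $n\ge N$. If $|x_1|$ is large enough, (5.2) gives $|x_n|\ge1$ for $1\le n\le N$. By induction, it then gives $|x_{n+1}|\ge r|x_n|$ for all $n\ge N$. Hence $|x_n|\to\infty$.

For an explicit instance, take $\delta=4/5$, $t=3/2$, $k=12$, $\theta_n=0$, $\alpha_n=1/(n+1)$ and $x_1=1$. Then

$$x_n=\frac{\gamma^{\,n-1}}{n},\qquad|\gamma|^2=1+\tfrac34\big(2-\sqrt3\big)>1.$$

**Example 5.2** ($t=1$). Take $f\equiv1$ and $\theta_n=0$. Then (5.1) is Halpern's iteration for $S$. It is known that the conditions $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$ do not ensure convergence of that iteration (see Suzuki [16]). We verify this directly for the present rotation. Let $x_1=\omega$, $\varepsilon_n=\alpha_n^2$ and

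$$\alpha_n=\begin{cases}1/(n+1),&\text{if }k\text{ divides }n+1,\\4^{-n},&\text{otherwise.}\end{cases}$$

Assumption 3.2 holds. The numbers $\xi_n:=\omega^{-n}x_n-1$ satisfy $\xi_1=0$ and

$$\xi_{n+1}=(1-\alpha_n)\xi_n+\alpha_n\big(\omega^{-(n+1)}-1\big).$$

The last term vanishes when $k$ divides $n+1$, and otherwise has modulus at most $2\cdot4^{-n}$. Therefore $|\xi_n|\le2/3$, and so $|x_n|\ge1/3$ for all $n\ge1$.

Thus, whatever $\delta$ is, the constant $1$ in Theorem 4.1(a) cannot be increased, and the strict inequality cannot be weakened to $\le$.

### 5.2. Constraints given by a convex set

When the constraint is $Tx\in Q$, as in (1.1), the published rule works without any condition on $\|T\|$, provided that $\delta<7/8$. We do not claim that this constant is optimal.

**Corollary 5.1.** *Let Assumptions 3.1 and 3.2 hold with $S=P_Q$, where $Q\subset H_2$ is nonempty, closed and convex. If $\delta<7/8$, then for every $\tau_1>0$ the sequence generated by Algorithm 3.3 with rule (3.2) converges strongly to the fixed point of $P_\Gamma f$.*

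*Proof.* We verify (3.4). Let $p\in\Gamma$, $a:=Ru_n$, $b:=Rw_n$ and $\delta_n:=\delta\tau_n/\tau_{n+1}$. Two applications of (2.1) give

$$\langle Fu_n,\,u_n-p\rangle=\|a\|^2+\langle a,\,P_QTu_n-Tp\rangle\ge\|a\|^2,$$

$$\langle Fw_n,\,u_n-w_n\rangle=\langle b,\,a-b\rangle+\langle b,\,P_QTu_n-P_QTw_n\rangle\le\langle b,\,a-b\rangle\le\tfrac14\|a\|^2.$$

By (3.2), $\|Fw_n-Fu_n\|\le\delta_n\|Fu_n\|$. Hence

$$\langle Fw_n,\,u_n-w_n\rangle=\tau_n\langle Fw_n,Fu_n\rangle\ge(1-\delta_n)\tau_n\|Fu_n\|^2.$$

Together these inequalities give $8(1-\delta_n)\tau_n\|Fu_n\|^2\le2\langle Fu_n,\,u_n-p\rangle$. Since $8(1-\delta_n)\to8(1-\delta)>1$, property (3.4) holds, and Theorem 4.1 applies. □

## 6. CONCLUSION

The main theorem of [5] fails because a local Lipschitz estimate for $T^*(I-S)T$ does not keep the forward step from moving away from the solution set. Under the original assumptions, its conclusion holds if one adds the sharp condition that $\tau_N\|T\|^2<1$ for some $N$, or if one uses the norm-free update (3.3). Both results follow from the description (4.1) of the solution set, Tseng's estimate, and the single inequality (4.5).
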